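\documentclass[prl,showpacs]{revtex4-1}
\usepackage{amsmath, amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{algorithm}{Algorithm}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{Basin Volumes of Lattice Energy Landscapes, to Exponential Order,\\
from a Single Descent of Linear Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The topography of an energy landscape can be summarized by the volumes of its
basins of attraction and by their entropy. Counting how often random starts
reach each minimum cannot measure these quantities when all basins are
exponentially small, since no minimum is then seen twice. Can the size of a
basin be inferred from a single visit? We prove that it can, to exponential
order, for landscapes with $N$ finite-valued variables and finite-range
interactions on a lattice of any fixed dimension. The search may be steepest
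descent, random descent or gradient descent in fixed-point arithmetic. Suppose
that it starts uniformly at random and makes $O(N)$ moves. Then, with
probability tending to one, three numbers agree up to $o(N)$: minus the
logarithm of the relative volume of the basin reached, the entropy of the local
patterns in its minimum, and the logarithm of the number of minima with the
same pattern counts. This is a form of Edwards' flat-measure hypothesis for a
single quench. No decay of correlations, homogeneity or thermodynamic limit is
assumed. We prove the required bound on the number of moves for periodic
landscapes and, in expectation, for independent identically distributed
disorder of finite variance, which includes the Edwards--Anderson spin glass.
Under that bound, a number of descents independent of $N$ gives a confidence
interval of width $\varepsilon N$ for the basin entropy when $N$ is large. We
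also show that the law can fail for the exact gradient flow, and that the basin
of a prescribed minimum is NP-hard to measure to the same accuracy.
\end{abstract}

\maketitle

\section{How Large Is a Basin That Is Found Only Once?}

Let $F$ be a function of $N$ variables, and call a point of its domain a
{\it model}. A local descent from a random model ends at a local minimum $y$
with some probability $p(y)$. For a deterministic descent and a uniform start,
$p(y)$ is the relative volume of the {\it basin of attraction} of $y$.

Deng and Scales \cite{dengscales} proposed to characterize a landscape by the
entropy of these probabilities, weighted by the depths of the minima. They
estimate $p(y)$ by the fraction of $K$ descents that end at $y$, and they derive
confidence intervals under the condition $K\,p(y)\ge5$ for every minimum. Their
motivating problems include spin glasses and the residual statics problem of
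seismology. In a spin glass, however, all the $p(y)$ can be exponentially small
in $N$ (Example~\ref{ex:ea}). Any affordable number of descents then produces
$K$ different minima, and the estimated entropy is at most $\ln K$. We ask
whether the minima themselves, as opposed to their frequencies, hold the
missing information.

\subsection{Strategies for Measuring Basins}

Better counting does not help. The entropy of a general distribution on $k$
labels cannot be estimated to small constant accuracy from $o(k/\ln k)$ samples
\cite{valiant}.

A second strategy is geometric. An early proposal, recalled in equation~(1) of
\cite{dengscales}, takes the volume of a basin to be the product of its widths
along the coordinates. Numerical work on packings shows that box approximations
can be wrong by many orders of magnitude \cite{hagh}. Thermodynamic integration
avoids this approximation \cite{xu,asenjo,casiulis}. It uses random walks
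inside the basin, each step of which needs a full descent, and we know of no
general bound on their mixing time. Basin volumes have been computed rigorously
in special models, for instance on oscillator rings where a conserved winding
number labels the basins \cite{groisman}.

A third strategy looks at a single configuration. Kurchan and Levine
\cite{kurchan} proposed to obtain the complexity of a glass from the
frequencies with which its patches recur. Pattern counts and data compression
have since become numerical tools for measuring entropy
\cite{cid,fraenkel,javerzat}, and a relation between the probability of an
output and its compressibility has been observed for many maps \cite{dingle}.
In general these methods give only an upper bound on the entropy. They are
asymptotically exact for samples cut from a stationary ergodic field. The end
point of a descent in a finite system need not be such a sample: the descent
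runs until it stops, and its avalanches may cross the whole system. If they
copied information over long distances, the result could look random in every
patch and yet have little entropy.

\subsection{Flat Measures on Minima}

Edwards suggested that blocked states of equal volume, or equal energy, are
equally likely \cite{edwards}. There is numerical support for this at the
jamming point \cite{jamming}, but it is false for zero-temperature quenches of
simple spin chains \cite{desmedt,camia}. Berg, Franz and Sellitto \cite{berg}
and Lef\`evre \cite{lefevre} studied flat measures in which further observables
are held fixed. This raises the question of whether local observables suffice.

In this paper we answer both questions, to exponential order, for finite-valued
variables with finite-range interactions on a lattice, and for three descent
rules. We show that the patch entropy of the minimum reached determines its
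basin volume, with an error controlled by the number of moves made in that run
(Theorems~\ref{th:product} and \ref{th:single}). The same theorems show that
Edwards' relation between probability and multiplicity holds once the counts of
all patches of a slowly growing size are fixed. The error is $o(N)$ when there
are $O(N)$ moves, and Theorem~\ref{th:moves} proves such a bound for broad
classes of landscapes. We then obtain confidence intervals for the entropy of
\cite{dengscales}, at a given depth scale, with no condition on the smallest
basin (Theorem~\ref{th:entropy}).

Two ideas in the proofs come from elsewhere. Describing a computation by the
events that cross a cut goes back to Hennie \cite{hennie}. The closest use of
it that we know is for cellular automata with boundedly many changes per cell,
whose prediction problem has low communication complexity \cite{ollinger}.
Spatially weighted energies were used to count opinion changes in majority
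dynamics \cite{ginosar,tamuz}.

\section{Measures of a Minimum}

\subsection{Definitions}

Let $\Lambda=({\bf Z}/n{\bf Z})^d$ be a lattice with $N=n^d$ sites, and let
$|u-v|$ be the distance in the maximum norm. Each site carries a variable with
values in a set ${\cal A}$ of size $Q\ge2$, so the model space is
${\cal A}^\Lambda$. A {\it pattern} on $B\subset\Lambda$ is an element of
${\cal A}^B$, and $x[B]$ is the restriction of a model $x$ to $B$. We fix an
integer range $r\ge1$ and assume $n>12r$. The cubes of radius $r$ and $3r$
about a site $v$ are denoted by $U_v$ and $V_v$.

\begin{definition}{\bf Local Landscape}\\
A local landscape is a function
\begin{equation}
F(x)=\sum_{u\in\Lambda}f_u(x[U_u]),
\end{equation}
with arbitrary real terms $f_u$. We write $R_u=\max f_u-\min f_u$. A local
starting law is a probability distribution
\begin{equation}
\mu(x)\propto\exp\Big(-\sum_{u\in\Lambda}g_u(x[U_u])\Big),
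\qquad 0\le g_u<\infty,
\end{equation}
and we put $G=\sum_u(\max g_u)^2$.
\label{def:landscape}
\end{definition}

The uniform start has $G=0$. The choice $g_u=(f_u-\min f_u)/T$ describes a
quench from equilibrium at temperature $T$, in which case the minima are the
inherent structures of \cite{stillinger}. Open boundaries are included, since a
term may ignore some of its variables.

For each site $v$, fix a list of permitted replacements of one pattern on $U_v$
by another. Examples are changes of $x_v$ alone, or exchanges of $x_v$ with a
neighbor. The resulting change in $F$ depends only on $x[V_v]$. A {\it move} at
$v$ is a pair $(a,a')$ of patterns on $V_v$ that differ by a permitted
replacement at $v$ which strictly lowers $F$. The amount by which it lowers $F$
is its {\it gain}. The move is {\it available} at $x$ if $x[V_v]=a$.

\begin{algorithm}{\bf Local Descent}\\
Draw a model from $\mu$, and iterate one of the following rules until no move
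is available.
\begin{enumerate}
\item Steepest descent: make the available move of largest gain. Ties are
broken by a fixed order on the moves.
\item Random descent: make an available move chosen uniformly at random.
\item Fixed-point gradient descent: here ${\cal A}$ is a mesh of spacing $h$ in
an interval or a circle, the $f_u$ are restrictions of smooth functions, and
$\nabla F$ has Lipschitz constant at most $1/\eta$. All variables are changed
simultaneously by $-\eta\,\partial_vF(x)$, rounded toward zero to a multiple of
$h$ and shortened if necessary to stay in the interval. For this rule, a move
at $v$ means a nonzero change of $x_v$, together with the pattern on $V_v$ that
causes it.
\end{enumerate}
Output the final model $Y$ and the total number $M$ of moves made.
\label{al:descent}
\end{algorithm}

We call a model with no available move a {\it minimum}. For rule 3 this means
that the gradient is below the tolerance $h/\eta$ in every feasible coordinate
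direction. We put $p(y)=\Pr(Y=y)$, and we let $M_*$ be the largest value that
$M$ can take.

Next fix an integer $L$ with $4\le L\le\sqrt n$. The {\it window} at $v$ is
$B_v=v+\{0,\dots,L-1\}^d$. There are $N$ windows, and we identify each with
$B_0$ by translation. A move at $u$ is {\it internal} to $B_v$ if
$V_u\subset B_v$. In a disordered landscape a pattern may look random merely
because the couplings do. We therefore compare only windows in which the
problem looks the same.

\begin{definition}{\bf Census and Patch Entropy}\\
The type $\theta_v$ of the window $B_v$ consists of
\begin{enumerate}
\item its internal moves, together with their order of priority in the case of
steepest descent;
\item the rounded functions $\tilde g_u=\lfloor L\min(g_u,L)\rfloor/L$ for
$U_u\subset B_v$.
\end{enumerate}
The census of a model $y$ is the table of counts
\[
c_y(\theta,a)=\#\{v:\ \theta_v=\theta,\ y[B_v]=a\}.
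\]
With $c(\theta)=\#\{v:\theta_v=\theta\}$, the patch entropy of $y$ is
\begin{equation}
S_L(y)=-\frac1{L^d}\sum_{\theta,a}c_y(\theta,a)\,
\ln\frac{c_y(\theta,a)}{c(\theta)}.
\label{eq:patch}
\end{equation}
The multiplicity ${\cal N}_L(y)$ of a minimum $y$ is the number of minima that
have the same census as $y$.
\label{def:patch}
\end{definition}

We always have $0\le S_L(y)\le N\ln Q$. For fixed $d$, $r$ and $Q$, all the
moves can be found from $O(N)$ pointwise evaluations of $F$, or of its partial
derivatives. After that, $S_L(y)$ is obtained by sorting the $N$ windows. When
$L\le\ln N$ this takes $N(\ln N)^{O(1)}$ operations.

\subsection{Examples}

\begin{example}
Let $F=\sum_vf(x_v)$ with $f$ a double well. Use a uniform start and random
descent by steps to adjacent values. Each variable ends in the left well with
some probability $\rho\in(0,1)$, independently of the others, and there is only
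one type. For fixed $L$, the law of large numbers shows that
$N^{-1}\ln(1/p(Y))$ and $N^{-1}S_L(Y)$ both tend to
$-\rho\ln\rho-(1-\rho)\ln(1-\rho)$. The minimum with every variable in the left
well has $S_L=0$ and $p=\rho^N$. Thus an equality between the two quantities
can be expected only for the minima that descent typically finds.
\end{example}

\begin{example}
The Edwards--Anderson spin glass has $x_v=\pm1$ and $F=-\sum J_{uv}x_ux_v$,
with independent standard Gaussian couplings between nearest neighbors. Use
single-spin flips and a uniform start. Call a bond dominant if, at each of its
ends, $|J_{uv}|$ exceeds the sum of the other absolute couplings
\cite{newmanstein}. Dominant bonds are disjoint, and their number $b$ is at
least a constant times $N$ with probability tending to one. Each is satisfied
in every minimum, and if it is satisfied at the start, its spins never flip. To
reach a given $y$, the start must therefore avoid one of the four states of
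each dominant bond. Hence $p(y)\le(3/4)^b$ for all $y$, and $K$ descents
contain a repetition with probability at most $K^2(3/4)^b$.
\label{ex:ea}
\end{example}

\section{Analysis of the Estimates}

\subsection{The Volume of One Basin}

The error term in our results is
\begin{equation}
\Delta(m)=C_0\,(N+G+m)\,\frac{\ln L}{L}.
\label{eq:delta}
\end{equation}
The constant $C_0$, and the constant $N_0$ below, depend only on $d$, $r$ and
$Q$. Theorems~\ref{th:product}, \ref{th:single} and \ref{th:entropy} hold for
every local landscape, every local starting law and each rule in
Algorithm~\ref{al:descent}. All theorems are proved in the appendix.

The first theorem says that a minimum with high patch entropy is unlikely to be
reached in few moves.

\begin{theorem}
Let $4\le L\le\sqrt n$. To each type $\theta$ one can assign a probability
distribution $w_\theta$ on the patterns of a window, which does not depend on
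the rest of the landscape, with the following property. Put
\begin{equation}
\Phi_L(y)=-\frac1{L^d}\sum_{v\in\Lambda}\ln w_{\theta_v}(y[B_v]).
\end{equation}
Then for every minimum $y$ and every $m\ge0$,
\begin{equation}
\Pr(Y=y,\ M\le m)\le\exp\big(\Delta(m)-\Phi_L(y)\big),
\label{eq:upper}
\end{equation}
and
\begin{equation}
\Phi_L(y)\ge S_L(y)\ge\ln{\cal N}_L(y).
\label{eq:chain}
\end{equation}
In particular $p(y)\le\exp(\Delta(M_*)-S_L(y))$.
\label{th:product}
\end{theorem}

The reason is as follows. The rest of the system acts on a window only through
the moves near its surface. If $M=O(N)$, an average window sees $O(L^{d-1})$ of
these. To reconstruct the final pattern from the initial one, we need to know
these moves and how they are interleaved with the internal moves. We do not
need the times at which they occur. This record takes about $L^{d-1}\ln L$
bits, however long the descent lasts and however far its avalanches travel.
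When the records are prescribed, disjoint windows evolve independently, and
summing over all records costs only a surface term.

The second theorem says that the bound is attained by the minimum that a
descent finds. Its error bar involves only the number of moves observed in
that run.

\begin{theorem}
Let $N\ge N_0$ and $4\le L\le(\ln N)^{1/(d+1)}$. Run
Algorithm~\ref{al:descent} once. With probability at least $1-e^{-N/L}$, any
two of the four numbers
\begin{equation}
\ln\frac1{p(Y)},\qquad S_L(Y),\qquad\ln{\cal N}_L(Y),\qquad\Phi_L(Y)
\label{eq:four}
\end{equation}
differ by at most $\Delta(M)$.
\label{th:single}
\end{theorem}

Take the largest permitted $L$, and suppose that $M+G=O(N)$. Then
$\Delta(M)=O(N\ln\ln N/(\ln N)^{1/(d+1)})=o(N)$, and the theorem has three
readings.
\begin{enumerate}
\item $p(Y)=e^{-S_L(Y)+o(N)}$. The exponent of the basin volume can be computed
from one descent.
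\item $p(Y)=e^{o(N)}/{\cal N}_L(Y)$. This is Edwards' relation, with the census
in place of the energy. The census takes only $e^{o(N)}$ values, so it remains
a macroscopic description.
\item $p(Y)=e^{o(N)}\prod_vw_{\theta_v}(Y[B_v])^{1/L^d}$. The basin volume is a
product of local factors, as in the proposal recalled in \cite{dengscales}, but
the factors belong to windows and not to single coordinates.
\end{enumerate}

\begin{remark}
One often merges final models that differ only in their last digits.
Theorems~\ref{th:product} and \ref{th:single} remain true if a fixed rounding
map is applied to every variable of $Y$, and ``minimum'' is read as ``rounded
minimum''. The only change in the proofs is to round the final pattern in the
definition of $\pi_\theta$ in the appendix.
\label{rem:round}
\end{remark}

\subsection{The Number of Moves}

It remains to bound $M$. This is easy when the gains are bounded away from
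zero. With continuous disorder they are not. It is known that in the infinite
spin glass each spin flips finitely often under zero-temperature dynamics
\cite{nns}, and that local search for cuts in graphs of logarithmic degree has
polynomial smoothed complexity \cite{elsasser}. We need a linear bound.

\begin{theorem}
The longest descent satisfies the following bounds.
\begin{enumerate}
\item For steepest or random descent, if every move has gain at least $\delta$,
then $M_*\le\delta^{-1}\sum_uR_u$. For fixed-point gradient descent the same
bound always holds with $\delta=h^2/(2\eta)$.
\item There is $\rho_0=\rho_0(d,r,Q)>0$ with the following property. Let the
terms $f_u$ be independent random functions with $E[R_u^2]\le R^2$. Let
$\delta>0$ be such that each site has a move of gain less than $\delta$ with
probability at most $\rho_0$. Then for steepest or random descent
\begin{equation}
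E[M_*]\le C_1N,
\end{equation}
where $C_1$ depends only on $d$, $r$, $Q$ and $R/\delta$.
\end{enumerate}
\label{th:moves}
\end{theorem}

Part 1 gives $M_*=O(N)$ for any fixed periodic landscape and for bounded
integer-valued terms. It does the same for gradient descent on bounded terms,
with $h$ and $\eta$ fixed.

Part 2 applies whenever the $f_u$ are independent copies of a fixed random
function with $E[R_u^2]<\infty$, and the lists of replacements are the same at
all sites. Indeed, a site has finitely many moves, so its smallest gain is a
strictly positive random variable, and a suitable $\delta$ exists. Part 2 also
applies to any landscape with bounded terms after a random field
$\sum_u\xi_u(x_u)$ is added. Here the $\xi_u(a)$ may be independent Gaussians
of any fixed positive variance, for then the energy change of each replacement
has a bounded density.

\subsection{Confidence Intervals for the Entropy}

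Given a depth scale $\sigma\in(0,\infty]$, the entropy of \cite{dengscales} is
\begin{equation}
C_e=-\sum_yq(y)\ln q(y),\qquad q(y)\propto p(y)\,e^{-F(y)/\sigma}.
\end{equation}
The value $\sigma=\infty$ gives the entropy of the basin volumes themselves. In
\cite{dengscales}, $\sigma$ is the mean height of all minima above the global
one. We do not estimate that number, and we regard $\sigma$ as given.

\begin{theorem}
Let $N$ and $L$ be as in Theorem~\ref{th:single}, and put
$\kappa=(\max F-\min F)/\sigma$. Let $Y_1,\dots,Y_K$ be the results of $K$
independent descents, and define
\begin{equation}
\hat C=\frac{\sum_{i=1}^Ke^{-F(Y_i)/\sigma}\,S_L(Y_i)}
{\sum_{i=1}^Ke^{-F(Y_i)/\sigma}}.
\end{equation}
For every $K\ge1$ and $\alpha\in(0,1)$, with probability at least $1-\alpha$,
\begin{equation}
|\hat C-C_e|\le\Delta(M_*)+\kappa+
e^{\kappa}N\ln Q\,\sqrt{\frac{\ln(2/\alpha)}{2K}}.
\end{equation}
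\label{th:entropy}
\end{theorem}

Suppose that $M_*+G=O(N)$, and that $\sigma$ is at least a fixed fraction of
the range of $F$, so that $\kappa$ is bounded. Then
$K=O(\varepsilon^{-2}\ln(2/\alpha))$ descents determine $C_e/N$ to within
$\varepsilon$ for all large $N$.

\subsection{Limits of the Method}

Finite precision cannot simply be dropped from rule 3. The following periodic
relative of the Rosenbrock function shows why.

\begin{example}
On the torus $({\bf R}/{\bf Z})^N$ let
\begin{equation}
F(x)=\sum_{v=1}^N\big[1-\cos2\pi(x_v-2x_{v-1})\big],
\end{equation}
where the constant $x_0$ is a number that is normal in base two. The
differences $x_v-2x_{v-1}$ form a global coordinate system on the torus. Hence
all critical points are nondegenerate, and the only local minimum is
$x_v=2^vx_0$. The stable manifolds of the other critical points have measure
zero, so the exact gradient flow reaches this minimum with probability one.

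Now round each variable to its first binary digit. The rounded minimum consists
of $N$ consecutive digits of $x_0$. All but $O(L)$ windows are alike, so its
patch entropy is $N\ln2-o(N)$ for every fixed $L$, although $p=1$. The law of
Theorem~\ref{th:single} thus fails for the exact flow.

By Theorems~\ref{th:product} and \ref{th:moves} and Remark~\ref{rem:round},
rule 3 with a uniform start and fixed $h$ and $\eta$ produces these digits with
probability at most $2^{-N+o(N)}$. The function is unimodal, and yet the search
almost always stops in the wrong place. This is a provable instance of the
premature convergence discussed in \cite{dengscales}.
\label{ex:flow}
\end{example}

Within the finite setting, the error term is nearly optimal, and it matters
that the minimum was found by a random descent.

\begin{theorem}
Consider random descent from a uniform start.
\begin{enumerate}
\item For $d=r=1$ and $Q=10$, Theorem~\ref{th:single} becomes false if the
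factor $(\ln L)/L$ in equation~(\ref{eq:delta}) is replaced by any function
that is $o(1/L)$.
\item For $d=2$, $r=1$ and a suitable fixed $Q$, it is NP-hard to approximate
$\ln p(y)$ to within $N/3$, given the landscape, the lists of replacements and
a minimum $y$. This is so even if $M_*\le N$ and $y$ is the global minimum.
\end{enumerate}
\label{th:limits}
\end{theorem}

\section{Applications}

\subsection{Spin Glasses and Lattice Particles}

The spin glass of Example~\ref{ex:ea} satisfies part 2 of
Theorem~\ref{th:moves} in every dimension. If the start is drawn from
equilibrium at a fixed temperature $T\in(0,\infty]$, we also have $E[G]=O(N)$.
Take $L=\lfloor(\ln N)^{1/(d+1)}\rfloor$. By Markov's inequality and
Theorem~\ref{th:single},
\begin{equation}
\frac1N\Big|\ln\frac1{p(Y)}-S_L(Y)\Big|\to0,\qquad
\frac1N\ln\big(p(Y)\,{\cal N}_L(Y)\big)\to0
\end{equation}
in probability, for both steepest and random descent. By
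Theorem~\ref{th:entropy} with $\sigma=\infty$ and $K\to\infty$, the
configurational entropy $-\sum p\ln p$ of the inherent structures equals their
mean patch entropy up to $o(N)$, in probability over the couplings. This holds
on both sides of any phase transition.

The same conclusions hold for particles hopping downhill on a fixed mesh, with
at most one particle per site and any finite-valued, finite-range,
translation-invariant interaction. In that case part 1 of
Theorem~\ref{th:moves} applies.

\subsection{Residual Statics}

Place seismic stations along a line ($d=1$) or on a grid ($d=2$). The variable
at a station is its pair of source and receiver time shifts, each taken from a
fixed finite set of multiples of the sampling interval. The stacking power
studied in \cite{dengscales} is a sum, over midpoints, of cross-correlations
between traces that share the midpoint. If the offsets are bounded, each term
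involves only stations near its midpoint. Minus the stacking power is then a
local landscape.

For digitized traces of bounded length and amplitude, the terms are bounded
integers. Thus $M_*=O(N)$ for steepest or random descent, whatever the data.
As the survey grows with a fixed spread, Theorem~\ref{th:entropy} determines the
basin entropy per station to any fixed accuracy from a bounded number of
descents. Filtering and redigitizing the traces preserves these hypotheses. The
estimate therefore applies separately to each smoothed objective function of a
multi-resolution analysis.

\section{Conclusions}

For finite-valued, finite-range lattice landscapes, a descent with $O(N)$ moves
typically ends at a minimum whose local patterns determine its basin volume to
exponential order. This justifies patch entropy as a measure of basin entropy,
gives a form of Edwards' hypothesis for a single quench, and removes the need
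to find any minimum twice.

The guaranteed convergence is logarithmically slow and the constants are large,
so we do not obtain useful numerical error bars for problems with a few dozen
variables. We have not shown that $C_e/N$ has a limit. Nor have we treated
mean-field models, steady states under tapping, or methods with global line
searches such as conjugate gradients. Example~\ref{ex:flow} is finely tuned,
and we do not know whether the law holds for the exact gradient flow after a
random perturbation of the landscape.

\appendix

\section{Proofs of the Theorems}

The letter $C$ denotes constants that depend only on $d$, $r$ and $Q$, and may
change from line to line. The constant $C_0$ is chosen at the end, large enough
for all the proofs. Shannon entropy is denoted by $H$.

\subsection{Proof of Theorem~\ref{th:product}}

{\bf Proof:}

{\it 1. A window in isolation.}
Fix a type $\theta$. We let two kinds of letters act on the patterns of a
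window. The letter {\it step} performs one iteration of the descent rule using
only the internal moves, and does nothing if none is available. For random
descent each step uses fresh randomness. An {\it overwrite} sets one specified
variable to one specified value. There are $QL^d$ overwrites.

Let $\mu_\theta\propto\exp(-\sum\tilde g_u)$, where the sum is over those $u$
for which $U_u$ lies in the window. For a finite word $\tau$, let
$\pi_\theta(a|\tau)$ be the probability of obtaining the pattern $a$ when the
letters of $\tau$ are applied in order to a pattern drawn from $\mu_\theta$. If
$\tau$ has $j$ steps and $j'$ overwrites, give it the weight
\[
\lambda(\tau)=\frac1L\Big(1-\frac2L\Big)^{j}\big(QL^{d+1}\big)^{-j'}.
\]
The weights of the single letters add up to $1-1/L$, so
$\sum_\tau\lambda(\tau)=1$. Since $L\ge4$,
\begin{equation}
\ell(\tau):=-\ln\lambda(\tau)\le\ln L+\frac{4j}{L}+j'\ln(QL^{d+1}).
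\label{eq:length}
\end{equation}
Define the probability distribution
\begin{equation}
w_\theta(a)=\sum_\tau\lambda(\tau)\,\pi_\theta(a|\tau).
\label{eq:w}
\end{equation}
Any pattern can be produced by $L^d$ overwrites, and therefore
\begin{equation}
0\le\Phi_L(y)\le CN\ln L.
\label{eq:phibound}
\end{equation}

{\it 2. The record of a window.}
Given a run of the descent on $\Lambda$, we build a word $\tau_v$ for each
window $B_v$. For each iteration in turn, we write a step if that iteration
makes at least one move internal to $B_v$. We then write an overwrite for each
variable of $B_v$ that the iteration changes through a move that is not
internal. Iterations that leave $B_v$ unchanged contribute nothing.

The word $\tau_v$ carries the initial pattern on $B_v$ to the final one.
For steepest descent, if the best available move in $\Lambda$ is internal, then
it is also the best available internal move. For gradient descent, the internal
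moves of an iteration are determined by the pattern on $B_v$ before that
iteration, and the overwrites concern other variables. For random descent the
statement holds when each step is given the choice made in the run; we return
to this in part 3.

A move at $u$ is internal to at most $L^d$ windows. It contributes overwrites
only to windows that meet $U_u$ and do not contain $V_u$. There are at most
$(L+2r)^d-(L-6r)_+^d\le CL^{d-1}$ of these, and each receives at most
$(2r+1)^d$ overwrites. Summing equation~(\ref{eq:length}) over the windows gives
\begin{equation}
\frac1{L^d}\sum_{v\in\Lambda}\ell(\tau_v)\le C(N+M)\frac{\ln L}{L}.
\label{eq:total}
\end{equation}

{\it 3. Disjoint windows.}
Let $k=\lfloor n/L\rfloor$. For $z\in\Lambda$ put
$P_z=z+L\{0,\dots,k-1\}^d$. The windows $B_v$ with $v\in P_z$ are disjoint. We
write $\langle\cdot\rangle$ for the average over $z$. Each site lies in $k^d$
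of the sets $P_z$, so for any numbers $t_v$,
\begin{equation}
\Big\langle\sum_{v\in P_z}t_v\Big\rangle=\frac{\gamma}{L^d}\sum_{v\in\Lambda}t_v,
\qquad\gamma=\Big(\frac{kL}{n}\Big)^d.
\label{eq:average}
\end{equation}
Because $L^2\le n$, we have $1-d/L\le\gamma\le1$.

Let $\mu^z$ be the product of the laws $\mu_{\theta_v}$ for $v\in P_z$ and the
uniform law on the remaining sites. Write $G_u=\max g_u$. Then
$0\le g_u-\tilde g_u\le(1+G_u^2)/L$. The energy that defines $\mu$ thus exceeds
the energy that defines $\mu^z$ by an amount between $0$ and
\[
\Gamma_z=\frac{N+G}{L}+{\sum_u}'\,G_u,
\]
where the primed sum is over those $u$ for which $U_u$ lies in none of the
chosen windows. It follows that $\mu\le e^{\Gamma_z}\mu^z$. A given $u$ occurs
in the primed sum for a fraction $1-\gamma(1-2r/L)_+^d\le C/L$ of all $z$.
Since $\sum_uG_u\le(N+G)/2$,
\begin{equation}
\langle\Gamma_z\rangle\le C(N+G)/L.
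\label{eq:gamma}
\end{equation}

We claim that for fixed $z$, $y$ and fixed words $(t_v)_{v\in P_z}$,
\begin{equation}
\Pr(Y=y,\ \tau_v=t_v\hbox{ for all }v\in P_z)\le
e^{\Gamma_z}\prod_{v\in P_z}\pi_{\theta_v}(y[B_v]\,|\,t_v).
\label{eq:decouple}
\end{equation}
At the cost of the factor $e^{\Gamma_z}$ we may draw the start from $\mu^z$.
The initial patterns on the chosen windows are then independent.

For random descent, give each chosen window its own independent sequence of
uniform random numbers, and generate the run as follows. At each iteration,
draw an available move uniformly, using a separate source of randomness. If it
is not internal to a chosen window, make it. Otherwise discard it, and use the
next number of that window to select uniformly among the available moves
internal to that window. This does not change the law of the run. When we apply
a word to a window in isolation, we let its successive steps use the same
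sequence of numbers.

Let $E_v$ be the event that the fixed word $t_v$ carries the initial pattern on
$B_v$ to $y[B_v]$. It depends only on that pattern and on the window's own
random numbers. So the $E_v$ are independent, with probabilities
$\pi_{\theta_v}(y[B_v]\,|\,t_v)$. By part 2, the event in
equation~(\ref{eq:decouple}) is contained in $\bigcap_vE_v$. This proves the
claim.

{\it 4. Summing over records.}
Fix $y$ and $m$, and put $\phi_v=-\ln w_{\theta_v}(y[B_v])$. By
equations~(\ref{eq:phibound})--(\ref{eq:gamma}), there is a number
$\Delta'=C(N+G+m)(\ln L)/L$ such that every run with $M\le m$ satisfies
\[
\Big\langle\sum_{v\in P_z}\big(\phi_v-2\ell(\tau_v)\big)-\Gamma_z\Big\rangle
\ge\Phi_L(y)-\Delta'.
\]
Call a pair $(z,(t_v)_{v\in P_z})$ {\it admissible} if
$\sum_{v\in P_z}(\phi_v-2\ell(t_v))-\Gamma_z\ge\Phi_L(y)-\Delta'$. The records
of any run with $M\le m$ are then admissible for at least one $z$.

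By equation~(\ref{eq:w}),
\[
\pi_{\theta_v}(y[B_v]\,|\,t_v)\le\frac{e^{-\phi_v}}{\lambda(t_v)}
=\lambda(t_v)\,e^{-\phi_v+2\ell(t_v)}.
\]
For an admissible pair, the right side of equation~(\ref{eq:decouple}) is
therefore at most $e^{\Delta'-\Phi_L(y)}\prod_v\lambda(t_v)$. Summing over the
words and over $z$,
\[
\Pr(Y=y,\ M\le m)\le N\,e^{\Delta'-\Phi_L(y)}.
\]
Since $\ln N\le CN/L$, this proves equation~(\ref{eq:upper}).

{\it 5. The inequalities~(\ref{eq:chain}).}
Let $\hat w_\theta(a)=c_y(\theta,a)/c(\theta)$. The difference
$\Phi_L(y)-S_L(y)$ is the sum over $\theta$ of $c(\theta)/L^d$ times the
relative entropy of $\hat w_\theta$ with respect to $w_\theta$. Hence it is
nonnegative.

Now let $Y'$ be uniform on the minima with the same census as $y$. Shearer's
inequality \cite{shearer} states that if every coordinate of a random vector
lies in at least $s$ members of a family of sets, then $s$ times its entropy is
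at most the sum of the entropies of its restrictions to those sets. Every site
lies in $L^d$ windows, and entropy is at most cross-entropy. Thus
\[
\ln{\cal N}_L(y)=H(Y')\le\frac1{L^d}\sum_vH(Y'[B_v])
\le-\frac1{L^d}\,E\Big[\sum_v\ln\hat w_{\theta_v}(Y'[B_v])\Big]=S_L(y).
\]
The last equality holds because the sum depends only on the census.

{\Large $\Box$}

\subsection{Proof of Theorem~\ref{th:single}}

{\bf Proof:}

For $N\ge N_0$ we have $L\le\sqrt n$, so Theorem~\ref{th:product} applies. We
first count the censuses. There are at most $CL^d$ candidates for the internal
moves of a window, and hence at most $\exp(CL^d\ln L)$ ordered sets of them.
The functions $\tilde g_u$ in a window are given by at most $CL^d$ numbers,
each with $L^2+1$ possible values. The number of pairs $(\theta,a)$ is thus at
most $\exp(CL^d\ln L)$, which is at most $\sqrt N$ for $N\ge N_0$. Increasing
$N_0$ if necessary,
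\begin{equation}
\#\{\hbox{censuses}\}\le(N+1)^{\sqrt N}\le e^{N/L}.
\label{eq:censuses}
\end{equation}

Among the minima with a given census, those with
$p(y)<e^{-3N/L}/{\cal N}_L(y)$ have total probability at most $e^{-3N/L}$. So,
except with probability $e^{-2N/L}$,
\begin{equation}
\ln\frac1{p(Y)}\le\ln{\cal N}_L(Y)+\frac{3N}{L}.
\label{eq:side1}
\end{equation}

Next let $p(y,m)=\Pr(Y=y,M=m)$. The pairs $(y,m)$ with
$p(y,m)<e^{-(2N+m)/L}p(y)$ have total probability at most
$e^{-2N/L}\sum_{m\ge0}e^{-m/L}\le2Le^{-2N/L}$. For all other pairs we apply
equation~(\ref{eq:upper}), with the constant obtained in its proof. Except with
probability $2Le^{-2N/L}$, this gives
\begin{equation}
\ln\frac1{p(Y)}\ge\Phi_L(Y)-C(N+G+M)\frac{\ln L}{L}-\frac{2N+M}{L}.
\label{eq:side2}
\end{equation}
For $N\ge N_0$ we have $(2L+1)e^{-2N/L}\le e^{-N/L}$. When
equations~(\ref{eq:side1}) and (\ref{eq:side2}) both hold,
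equation~(\ref{eq:chain}) puts the four numbers in an interval of length
$\Delta(M)$, provided that $C_0$ is large enough.

{\Large $\Box$}

\subsection{Proof of Theorem~\ref{th:moves}}

{\bf Proof of part 1:}

The range of $F$ is at most $\sum_uR_u$, which gives the first statement. In
gradient descent, the increment $s_v$ has the sign of $-\partial_vF$ and
satisfies $|s_v|\le\eta|\partial_vF|$. Hence $s_v\,\partial_vF\le-s_v^2/\eta$.
The Lipschitz bound on the gradient gives
\[
F(x+s)\le F(x)-\frac{\|s\|^2}{\eta}+\frac{\|s\|^2}{2\eta}.
\]
An iteration therefore lowers $F$ by at least $h^2/(2\eta)$ for each variable
that it changes.

{\bf Proof of part 2:}

{\it 1. Bad sites.}
Join two sites by an edge if their distance is at most $4r$, and let
$D=(8r+1)^d$. Choose $\rho_0$ so small that $\rho=(2\rho_0)^{1/D}$ satisfies
\begin{equation}
D^2Q^{4D}\rho\le\tfrac12,\qquad4D\rho^{1/4}\le1.
\label{eq:rho}
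\end{equation}
Put $R'=R\sqrt{D/\rho_0}$. Call $v$ {\it bad} if it has a move of gain less
than $\delta$, or if $R_u>R'$ for some $u$ with $|u-v|\le2r$. Call it
{\it good} otherwise. By Markov's inequality, $v$ is bad with probability at
most $2\rho_0$. This event depends only on the terms $f_u$ with $|u-v|\le2r$.
Any $s$ sites include at least $s/D$ that are pairwise non-adjacent. So the
probability that $s$ given sites are all bad is at most $\rho^s$.

Let $s_v$ be the size of the connected cluster of bad sites containing $v$,
with $s_v=0$ if $v$ is good. At most $D^{2s}$ connected sets of size $s$
contain $v$, as one sees by walking around a spanning tree. By
equation~(\ref{eq:rho}),
\begin{equation}
E[Q^{4Ds_v}]\le2.
\label{eq:cluster}
\end{equation}

{\it 2. Moves at a good site.}
Give an edge length $0$ if it has a bad end, and length $1$ otherwise. Let
${\rm dist}$ be the resulting shortest-path distance. Define $\beta>0$ by
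$(e^\beta-1)DR'=\delta/2$. Fix a site $z$, and put
\[
\omega_u=e^{-\beta\,{\rm dist}(u,z)},\qquad F^\omega=\sum_u\omega_uf_u.
\]
A move at $v$ changes only terms $f_u$ with $|u-v|\le2r$. If $v$ is bad, all of
these have the weight $\omega_v$, so the move lowers $F^\omega$. If $v$ is good,
they satisfy $|\omega_u-\omega_v|\le(e^\beta-1)\omega_v$ and $R_u\le R'$. The
move then lowers $F^\omega$ by at least
\[
\omega_v\big(\delta-(e^\beta-1)DR'\big)=\omega_v\delta/2.
\]
Since $\omega_z=1$, a good site $z$ makes at most
\[
Z_z=\frac2\delta\sum_u\omega_uR_u
\]
moves in any sequence of moves.

To bound $Z_z$, consider a self-avoiding path from $z$ with $t$ edges and
length less than $t/2$. More than $t/2$ of its edges have a bad end, so it
contains more than $t/4$ bad sites. The probability that such a path exists is
at most $D^t2^{t+1}\rho^{t/4}\le2^{1-t}$. Every path from $z$ to $u$ has at
least $t_u=|u-z|/(4r)$ edges. Thus
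$\Pr({\rm dist}(u,z)<t_u/2)\le4\cdot2^{-t_u}$, and
\[
E[\omega_u^4]\le e^{-2\beta t_u}+4\cdot2^{-t_u}.
\]
Write $\|X\|_a=(E|X|^a)^{1/a}$. The inequalities of Minkowski and H\"older give
\begin{equation}
\|Z_z\|_{4/3}\le\frac2\delta\sum_u\|\omega_u\|_4\,\|R_u\|_2\le C',
\label{eq:Z}
\end{equation}
where $C'$ depends only on $d$, $r$, $Q$ and $R/\delta$.

{\it 3. Moves in a bad cluster.}
Let $W$ be a bad cluster, and let $W^+=\bigcup_{v\in W}V_v$, a set of at most
$D|W|$ sites. The pattern on $W^+$ is changed only by moves at sites of $W$ or
at sites adjacent to $W$. The latter are good. Each move at a site of $W$
strictly lowers the sum of the terms $f_u$ with $U_u\subset W^+$, which is a
function of this pattern. During a period with no move adjacent to $W$, the
pattern therefore cannot recur, and fewer than $Q^{D|W|}$ moves occur in $W$.

Adding up the moves at good sites and in bad clusters, we get
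\[
M_*\le\sum_{v\in\Lambda}Q^{Ds_v}\Big(1+\sum_{z:\,|z-v|\le4r}Z_z\Big).
\]
By equations~(\ref{eq:cluster}) and (\ref{eq:Z}) and H\"older's inequality,
each term has expectation at most $2^{1/4}(1+DC')$.

{\Large $\Box$}

\subsection{Proof of Theorem~\ref{th:entropy}}

{\bf Proof:}

Let $\nu(y)=e^{-(F(y)-\min F)/\sigma}$, so that $e^{-\kappa}\le\nu\le1$ and
$q\propto p\,\nu$. Put $s=\sum_yq(y)S_L(y)$. By Theorem~\ref{th:product},
\[
q(y)\le e^\kappa p(y)\le\exp\big(\kappa+\Delta(M_*)-S_L(y)\big),
\]
and hence $C_e\ge s-\kappa-\Delta(M_*)$. In the other direction, the entropy of
$q$ is the entropy of the census plus the conditional entropy given the census.
By equations~(\ref{eq:censuses}) and (\ref{eq:chain}),
\[
C_e\le\frac NL+\sum_yq(y)\ln{\cal N}_L(y)\le\frac NL+s.
\]
Thus $|C_e-s|\le\Delta(M_*)+\kappa$.

The variables $X_i=\nu(Y_i)(S_L(Y_i)-s)$ are independent, have mean zero, and
lie in the interval $[-s,\,N\ln Q-s]$. By Hoeffding's inequality
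\cite{hoeffding}, their average is at most
$N\ln Q\sqrt{\ln(2/\alpha)/(2K)}$ in absolute value, with probability at least
$1-\alpha$. Finally $\hat C-s=\sum_iX_i/\sum_i\nu(Y_i)$, and the denominator is
at least $Ke^{-\kappa}$.

{\Large $\Box$}

\subsection{Proof of Theorem~\ref{th:limits}}

{\bf Proof of part 1:}

We build a descent that copies information. Let $N$ be a multiple of $10L$. Cut
the chain into pieces, each made of ten segments of length $L$. A site holds a
{\it tape bit}, and is either empty or holds a particle. A particle has two
bits, its {\it own} bit and a {\it carried} bit. This gives $Q=10$.

A particle may hop to the next site on its right in the same piece, if that
site is empty. If the new site is the first of a segment, the carried bit is
first reset to the own bit. In all cases the carried bit is then exchanged with
the tape bit of the new site. A particle on the last site of a piece may
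disappear. Let $F$ be the total number of moves that the particles need in
order to disappear. Every move has gain $1$, we have $M\le10LN$, and the
descent ends with no particles. Particles do not overtake one another, so the
final tape of a piece is a function of its initial state. The final pieces are
thus independent and identically distributed.

Call a piece {\it full} if its first two segments initially hold at least $L$
particles. Each site is occupied with probability $4/5$, so a piece is full with
probability tending to one as $L\to\infty$. In a full piece, number the
particles from the left, and let $o_1,\dots,o_L$ be the first $L$ own bits.
These are independent and uniform.

Consider any of the last eight segments. Particles $L,\dots,1$ are the last to
pass through it, in that order. Particle $i$ leaves $o_i$ at the first site. For
$i<L$, it leaves at site $j+1$ the bit that particle $i+1$ left at site $j$.
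The final tape of the segment is therefore $(o_1,\dots,o_L)$.

A full piece is described by $3L$ bits. Hence
$E[\ln(1/p(Y))]=H(Y)\le(0.3+\varepsilon_L)N\ln2$, where $\varepsilon_L\to0$ as
$L\to\infty$. On the other hand, at least $7L$ windows of each piece lie within
its last eight segments. In a full piece, each of them shows a cyclic shift of
$(o_1,\dots,o_L)$, which is uniform on $2^L$ patterns.

The type of a window is determined by its position modulo $10L$, and refining
the types can only lower $S_L$. For fixed $L$, the law of large numbers over the
pieces now gives
\[
\liminf_{N\to\infty}\frac{E[S_L(Y)]}{N}\ge0.7\,\Pr(\hbox{full})\,\ln2.
\]
Since $0.4\ln2>1/4$, we get $E[S_L(Y)-\ln(1/p(Y))]\ge N/4$ for large $L$ and
all sufficiently large $N$. The difference inside the expectation is at most
$N\ln Q$, so it exceeds $N/8$ with probability bounded away from zero. With a
factor $o(1/L)$, however, the error term would be at most
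$(1+10L)\,o(1/L)\,N$, which is less than $N/8$ for large $L$.

{\bf Proof of part 2:}

We use the bounded tiling problem \cite{lewis}. There is a fixed finite set of
tiles, with horizontal and vertical matching rules, for which the following
question is NP-complete. Given a $k\times k$ square and a set of allowed tiles
for each cell, is there a valid tiling? The tiles encode the computation table
of a fixed nondeterministic machine, and the allowed sets specify its input,
its borders and acceptance.

Put $n=k^2$, regard $\Lambda$ as a square with open boundaries, and place the
instance in its northeast corner. A variable is either blank or holds a tile
and one free bit. Let $F$ be the number of non-blank sites, and let $y$ be the
all-blank model. The only replacement makes a site $v$ blank. It is permitted
under the following conditions, which refer only to neighbors that exist.
\begin{enumerate}
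\item The west and south neighbors of $v$ are blank.
\item The east and north neighbors of $v$ are not blank.
\item If $v$ is in the corner square, its tile is allowed there and matches the
tiles to its east and north.
\end{enumerate}
Clearly $M_*\le N$.

Suppose that a valid tiling exists. Start with no blanks and with this tiling
in the corner. The blank set remains closed under steps to the west and south,
and a move is available until every site is blank. The free bits are arbitrary,
so $p(y)\ge2^NQ^{-N}$.

Suppose that no valid tiling exists, and consider a start from which $y$ can be
reached. Every non-blank site is eventually erased, so it satisfies conditions
2 and 3 initially. By condition 3 the corner square contains a blank. By
condition 2 every site to the southwest of a blank is blank. All non-blank
sites thus lie in the top $k$ rows or the last $k$ columns, and
$p(y)\le Q^{2kn}Q^{-N}$.

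Since $kn=N^{3/4}$, the values of $\ln p(y)$ in the two cases differ by at
least $N\ln2-O(N^{3/4})$. This exceeds $2N/3$ for large $k$.

{\Large $\Box$}

\end{document}
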